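# Exact Convergence Order of the Capacity Bounds for the Binary Energy Harvesting Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity $C$ of the noiseless binary energy harvesting channel (BEHC), with a unit battery and i.i.d. Bernoulli($\eta$) arrivals, is the common limit of two sequences of convex $Q$-graph bounds due to Shemuel, Sabag and Permuter. With $N+1$ nodes, their gap is known to be $O(\log N/N)$. We determine the gap up to constant factors for every fixed $\eta\in(0,1)$. With $C$ in nats, its order is $(1-\eta)^N$, $N(1-\eta)^N$ or $e^{-CN}$, according as $\eta$ is below, at or above a threshold $\eta^*\in(0.23,0.31)$. We also bound the error of the upper bound explicitly, and deduce that for fixed rational $\eta$ the capacity can be computed to within $2^{-n}$ in time polynomial in $n$. For $\eta>\eta^*$, we show that no finite $Q$-graph gives a tight BCJR-invariant lower bound or a tight duality upper bound, and that neither can converge faster than exponentially in the number of nodes. Finally, we construct exponentially convergent convex bounds for any finite battery and any discrete memoryless channel with feedback, provided that some attainable output word certifies an empty battery.

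**Index Terms:** channel capacity, convergence rate, convex optimization, energy harvesting, finite-state channel, $Q$-graphs.

## I. Introduction

An energy-harvesting (EH) transmitter can spend only the energy that it has already collected. Its input constraint is therefore random and has memory, and the decoder does not know when the constraint is active. Capacity formulas are available when the battery is unlimited [2] or absent [3]. For a finite battery there are multi-letter expressions [4], [5] and, for the Gaussian channel, constant-gap approximations [5], [6].

The simplest finite-battery model is the *binary EH channel* (BEHC). Its battery holds one unit, a transmitted $1$ uses that unit, a new unit arrives with probability $\eta$ in each slot, and there is no channel noise. Tutuncuoglu, Ozel, Yener and Ulukus [7] reduced it to a timing channel. They obtained a capacity formula with an auxiliary random variable (RV) of infinite cardinality, together with upper and lower bounds.

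Shemuel, Sabag and Permuter [1] made the capacity computable. Using the $Q$-graph method [8], [9], they constructed two convex problems on graphs with $N+1$ nodes, whose values satisfy $a_N\le C\le b_N$. Their estimate of $b_N-a_N$ is of order $(\ln N)/N$, so the problem size that it prescribes is exponential in the number of digits sought. They observed numerically that far smaller graphs suffice.

In this work, we find the true order of $b_N-a_N$ for every $\eta\in(0,1)$. The answer reflects the two causes of a long run of zeros. Energy may fail to arrive, which has probability $(1-\eta)^N$. Alternatively, the encoder may wait on purpose, which an optimal code does with probability about $e^{-CN}$. The larger term sets the gap. We prove that the two exponents coincide at exactly one value $\eta^*$, where an extra factor $N$ appears. The main tool is a set of inequalities obtained by inserting, deleting or delaying one transmission attempt in an optimal strategy.

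We prove three further results:

- The upper bound alone has an explicit, exponentially small error. For fixed rational $\eta$, the capacity is thus computable in time polynomial in the number of digits.
- For $\eta>\eta^*$, exponential convergence is the best that BCJR-invariant lower bounds and duality upper bounds can achieve on *any* $Q$-graphs.
- Exponentially convergent bounds exist for every finite battery, and for noisy channels with feedback, whenever the channel has a *reset word* (Definition 1). Computable upper bounds for more general EH models were posed as a problem in [1].

Section II gives the model and the known bounds, and Section III states the main results. Section IV reduces both bounds to one convex problem and studies its optimizers. Section V contains the proofs. Section VI treats larger batteries and noisy channels, and Section VII concludes.

## II. Preliminaries and the Channel Model

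### A. Notation and Definitions

Logarithms are natural, and $h$ is the binary entropy function. We write $[m:n]=\{m,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. Throughout, $\eta\in(0,1)$ and
$$\theta\triangleq1-\eta,\qquad \alpha\triangleq-\ln\theta,\qquad \kappa(R)\triangleq-\ln(1-e^{-R}).$$
A geometric RV $V$ on $\{0,1,\dots\}$ with $P(V=0)=p$ has entropy $h(p)/p$ and mean $1/p-1$. For $R>0$,
$$\kappa(R)=\max_{0<p\le1}\ \{h(p)/p-R(1/p-1)\}.\tag{1}$$
Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $\eta$ and may change from line to line.

### B. The Energy-Harvesting Communication Model

The battery level $S_{i-1}\in\{0,1\}$ is known causally to the encoder only. The input satisfies $X_i\le S_{i-1}$, the decoder sees $X_i$, and
$$S_i=\min\{S_{i-1}-X_i+E_i,1\},$$
where the $E_i$ are i.i.d. Bernoulli($\eta$). The capacity $C$ does not depend on the initial level.

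Number the slots after a transmitted $1$ as $1,2,\dots$, and let $Z$ be the first of them in which the battery is charged. Then $P(Z>t)=\theta^t$. Following [1], an *attempt* is a slot in which the encoder sends $1$ if it can. If it attempts in the slots of a set $A$, the next $1$ occurs in slot
$$T_A=\min\{t\in A:t\ge Z\}.$$

We use three results of [7]. By the timing formula [7, Lem. 1, Th. 1], every discrete random set $A$ that is independent of $Z$ and has $\mathbb ET_A<\infty$ satisfies
$$I(A;T_A)\le C\,\mathbb ET_A.\tag{2}$$
Uniform modulo encoding and the genie bound give, for every integer $d\ge2$,
$$\frac{\ln d}{1/\eta+(d-1)/2}\le C\le\max_{0<p\le1}\frac{h(p)/p}{1/p-1+1/\eta}.\tag{3}$$
In particular, $\eta/3<C<\ln2$.

### C. Preliminary on $Q$-graphs

A $Q$-graph has finitely many nodes and a transition rule $Q^+=g(Q,X)$. It yields two kinds of bounds.

For a lower bound, choose a finite auxiliary alphabet, a policy $P(u^+|u,q)$ and a map $X=f(U^+,S)$ with $f(\cdot,0)=0$. The policy is *BCJR-invariant* if the chain $(S,U,Q)$ has a unique stationary law and, under that law, $(U^+,S^+)-Q^+-(Q,X)$ is a Markov chain. Then $I(U^+,U;X|Q)\le C$ [9, Th. 5].

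For an upper bound, choose an initial node and a test distribution $\Gamma(x|q)$, and let $\Gamma^n(x^n)=\prod_i\Gamma(x_i|q_{i-1})$. The *duality bound* (cf. [10]) is
$$C\le\bar R(\Gamma)\triangleq\limsup_{n\to\infty}\frac1n\max_\sigma D(P_\sigma\|\Gamma^n).$$
Here $\sigma$ ranges over the deterministic causal rules for choosing feasible inputs, and $P_\sigma$ is the resulting law of $X^n$.

### D. The Convex Bounds

Both problems in [1] have nodes $[0:N]$, with $N\ge1$, and use $X=S\,\mathbf 1\{U^+=0\}$. An input $1$ leads to node $0$. At a node $q<N$, the policy chooses $U^+\in\{0,U+1\}$, and an input $0$ leads to $q+1$. The problems differ at node $N$:

- In the *lower problem*, $U^+=0$ at node $N$, and an input $0$ leads to node $0$.
- In the *upper problem*, $U^+\in\{0,1\}$ at node $N$, an input $0$ leads back to $N$, and the battery is filled whenever node $N$ is entered.

Let $a_N$ and $b_N$ be the respective maxima of $I(U^+,U;X|Q)$ over policies and their stationary laws.

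**Theorem 1** ([1, Ths. 2, 3 and 6, and the proof of Th. 6]). *Both problems are convex, and*
$$a_N\le C\le b_N,\qquad b_N-a_N\le\max_{p\in[0,1]}\frac{h(p)}{Np+1}.$$

## III. Main Results

Our first result replaces the estimate in Theorem 1 by matching upper and lower estimates.

**Theorem 2 (Exact Order of the Gap).** *The equation $C=-\ln(1-\eta)$ has a unique solution $\eta^*\in(0,1)$, and $0.23<\eta^*<0.31$. For fixed $\eta\in(0,1)$, as $N\to\infty$,*
$$b_N-a_N=\begin{cases}\Theta\big((1-\eta)^N\big),&\eta<\eta^*,\\ \Theta\big(N(1-\eta)^N\big),&\eta=\eta^*,\\ \Theta\big(e^{-CN}\big),&\eta>\eta^*.\end{cases}$$

The next result shows that the upper problem certifies the capacity without the lower problem.

**Theorem 3 (Error of the Upper Bound).** *For all $\eta\in(0,1)$ and $N\ge1$,*
$$0\le b_N-C\le\big(3+\eta\alpha(N+1)\big)(1-\eta)^{N+1}.\tag{4}$$
*For rational $\eta$, the capacity can be computed to within $2^{-n}$ in time polynomial in $n$, $1/\eta$ and the bit length of $\eta$.*

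For example, (4) guarantees an error below $10^{-6}$ bit with $150$ nodes for all $\eta\ge0.1$. Theorem 1 guarantees about $10^{-3}$ bit with $10^4$ nodes.

For $\eta>\eta^*$, Theorems 2 and 3 give $C-a_N=\Theta(e^{-CN})$, while $b_N-C$ is exponentially smaller. In this range, we can also limit what other graphs could achieve.

**Theorem 4 (Arbitrary $Q$-graphs).** *Let $\eta>\eta^*$. There is a constant $K=K(\eta)$ such that the following hold on every $Q$-graph with $k$ nodes.*

1. *Every BCJR-invariant policy, with any finite auxiliary alphabet and any map $f$, satisfies $I(U^+,U;X|Q)\le C-e^{-Kk}$.*
2. *Every test distribution satisfies $\bar R(\Gamma)\ge C+e^{-Kk}$.*

Thus, for $\eta>\eta^*$, the smallest $Q$-graph whose lower bound is within $\epsilon$ of the capacity has $\Theta(\ln(1/\epsilon))$ nodes.

The extension to larger batteries and noisy channels needs additional definitions, and appears as Theorem 5 in Section VI.

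## IV. Convex Optimization Formulations

### A. One Problem for Both Bounds

Put $L=N+1$. Let $A$ be a random subset of $[1:L]$ that contains $L$ and is independent of $Z$, and let
$$T=\min\{t\in A:t\ge Z\wedge L\}.$$
Set $w_t=\theta^t$ for $t<L$, and $w_L=0$. For $t\in A$, let $s$ be the preceding element of $A\cup\{0\}$, and write $d_A(t)=t-s$. Given $A$, the law of $T$ is
$$P_A(t)=w_s-w_t,\qquad t\in A.$$
Denote the unconditional law of $T$ by $\nu$. For $R>0$ and $\beta\ge0$, define
$$F_L(R,\beta)\triangleq\max\ \{I(A;T)-R\,\mathbb ET+\beta\,\nu(L)\},\tag{5}$$
where the maximum is over the law of $A$.

Let $\pi(s,t)$ be the probability that $s<t$ are consecutive in $A\cup\{0\}$. Then
$$\nu(t)=\sum_s\pi(s,t)(w_s-w_t),\qquad H(T|A)=-\sum_{s<t}\pi(s,t)(w_s-w_t)\ln(w_s-w_t).\tag{6}$$
The possible vectors $\pi$ are exactly the unit flows from $0$ to $L$ along the edges $s<t$. Each such flow is realized by the Markov chain whose transitions from $s$ are proportional to $\pi(s,\cdot)$. Hence (5) maximizes a concave function over a flow polytope.

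**Lemma 1.** *For every $N\ge1$,*
$$F_L(a_N,0)\le0\le F_L(a_N,\ln2),\qquad F_L\big(b_N,\kappa(b_N)\big)=0.\tag{7}$$

*Proof.* Divide time into cycles at the visits to node $0$. This node is entered only after an attempt, so there $U=0$ and the battery is charged with probability $\eta$, independently of the past.

In slot $t\le N$ of a cycle, $Q=t-1$ and $U=t-1-s$, where $s$ is the latest attempt ($s=0$ if there is none). All earlier inputs of the cycle are zeros, so the policy's decisions can be drawn in advance. Together with $L$, they form a set $A$ that is independent of $Z$. The policies produce exactly the Markov laws of $A$, and hence all flows $\pi$.

Given $A$ and $T\ge t$, the input in slot $t\le N$ is Bernoulli with parameter $\mathbf 1\{t\in A\}(1-\theta^{t-s})$. This parameter is a function of $(U^+,U)$. By the chain rule,
$$\sum_{t=1}^NP(T\ge t)\,I(U^+,U;X|Q=t-1)=I(A;T).$$
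Stationarity also gives $P(Q=t-1)=P(Q=0)P(T\ge t)$ for $t\le N$.

In the lower problem, $P(Q=N)=P(Q=0)\nu(L)$. The objective therefore equals
$$\frac{I(A;T)+\nu(L)j}{\mathbb ET},\qquad j=I(U^+,U;X|Q=N)\in[0,\ln2].$$
This ratio is at most $a_N$ for every flow, with equality for some flow. The two inequalities in (7) follow.

In the upper problem, a stationary law with $P(Q=0)=0$ has value zero. For any other stationary law, let $p=P(X=1|Q=N)$. Balance at node $N$ gives $pP(Q=N)=P(Q=0)\nu(L)$. Since $U^+$ determines $X$ at that node, the objective equals
$$\frac{I(A;T)+\nu(L)h(p)/p}{\mathbb ET+\nu(L)(1/p-1)}.$$
Every $p\in(0,1]$ can be combined with every flow. The maximum of the numerator minus $b_N$ times the denominator is zero, and by (1) it equals $F_L(b_N,\kappa(b_N))$. ∎

### B. Optimality Conditions

Fix a maximizer of (5), and write $F=F_L(R,\beta)$. Define $z_0=0$ and
$$z_t\triangleq\nu(t)\exp\big(F+Rt-\beta\mathbf 1\{t=L\}\big),\qquad t\in[1:L].$$
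We apply the Kuhn–Tucker conditions for mutual information minus a linear cost [11, Secs. 4.4–4.5]. They state that $\nu(t)>0$ for all $t$, and that for every set $A\ni L$,
$$J(A)\triangleq\sum_{t\in A}P_A(t)\,\ell_A(t)\le0,\qquad \ell_A(t)\triangleq\ln\frac{P_A(t)}{z_t},\tag{8}$$
with equality for every set of positive probability. We call the sets of positive probability *active*.

**Lemma 2 (Exchange Inequalities).** *If $t<t'$ are consecutive elements of an active set $A$, then*
$$\alpha\,d_A(t)\le\ell_A(t)-\ell_A(t')\le\frac{P_A(t)}{\eta\theta^t}\Big(\frac{z_{t+1}}{z_t}-1\Big).\tag{9}$$
*Moreover, for every $t\in[1:L]$,*
$$0<z_t-z_{t-1}\le e^{F+Rt}\theta^{t-1}\,\mathbb E\Big[\mathbf 1\{t\in A\}\big(2+\ln(1+P_A(t)\theta^{1-t})\big)\Big].\tag{10}$$

*Proof.* By (8), no change to an active set increases $J$. Write $p=P_A(t)$, $p'=P_A(t')$, $\ell=\ell_A(t)$ and $\ell'=\ell_A(t')$.

*Deleting an attempt.* Removing $t$ moves its mass to $t'$, so
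$$(p+p')\ln\frac{p+p'}{z_{t'}}\le p\ell+p'\ell'.$$
The logarithm on the left equals $\ell'+\ln(1+p/p')$. Hence $\ell-\ell'\ge\ln(1+p/p')$. Since $p=\theta^s-\theta^t$ and $p'\le\theta^t$, this is at least $\alpha(t-s)$, which proves the left inequality in (9).

*Delaying an attempt.* Replace $A$ by $(A\setminus\{t\})\cup\{t+1\}$, and let $\delta=w_t-w_{t+1}\ge\eta\theta^t$. The two masses become $p+\delta$ at $t+1$ and $p'-\delta$ at $t'$. The latter is zero if $t'=t+1$. By convexity of $u\ln u$,
$$(p'-\delta)\ln\frac{p'-\delta}{z_{t'}}\ge p'\ell'-\delta(1+\ell').$$
Consequently, $(p+\delta)\ln\frac{p+\delta}{z_{t+1}}\le p\ell+\delta(1+\ell')$. Rearranging and using $\ln u\le u-1$, we obtain
$$\delta(\ell-\ell')\le\delta+(p+\delta)\ln\frac{p\,z_{t+1}}{(p+\delta)z_t}\le p\Big(\frac{z_{t+1}}{z_t}-1\Big).$$
As $\ell-\ell'>0$, the right inequality in (9) follows. Every $t$ belongs to some active set, so $z_t$ is strictly increasing.

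*Inserting an attempt.* Now let $t$ be any element of an active set, possibly $L$. Put $\delta=w_{t-1}-w_t\le\theta^{t-1}$ and $\rho=1-z_{t-1}/z_t\in(0,1]$. If $d_A(t)\ge2$, inserting $t-1$ splits $p$ into $p-\delta$ at $t-1$ and $\delta$ at $t$. Hence
$$(p-\delta)\rho\le(p-\delta)\ln\frac{z_t}{z_{t-1}}\le p\,h(\delta/p)\le\delta\Big(1+\ln\frac p\delta\Big).$$
If $d_A(t)=1$, then $p=\delta$. In both cases,
$$p\rho\le\delta\big(2+\ln(1+p/\delta)\big).$$
The right side increases with $\delta$, so we may replace $\delta$ by $\theta^{t-1}$. Averaging over $A$ and multiplying by $z_t/\nu(t)\le e^{F+Rt}$ gives (10). ∎

Let $\mu_t=\mathbb E[\mathbf 1\{t\in A\}d_A(t)]$ and $K_0=\max\{3,\alpha\}$. Since $P_A(t)\le\theta^{t-d_A(t)}$, we have
$$2+\ln(1+P_A(t)\theta^{1-t})\le3+\alpha(d_A(t)-1)\le K_0d_A(t).$$
Substituting this into (10), and averaging (9) over $A$, gives
$$z_t-z_{t-1}\le K_0e^{F+Rt}\theta^{t-1}\mu_t\qquad(1\le t\le L),\tag{11}$$
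$$z_{t+1}-z_t\ge\alpha\eta\,e^{F+Rt}\theta^t\mu_t\qquad(1\le t<L).\tag{12}$$

### C. The Tail of the Optimal Output Law

**Lemma 3.** *Every maximizer of (5) has the following properties.*

1. *If $0<r\le R\wedge\alpha$, then $\nu(n)\le K_0e^\beta\sum_{t=1}^n\theta^{t-1}e^{-r(n-t)}$ for all $n\in[1:L]$.*
2. *If $R\ge R_0>\alpha$ and $\beta\le\beta_0$, then $\nu(n)\le K\theta^{n-1}$ for all $n\in[1:L]$, where $K$ depends only on $R_0-\alpha$ and $\beta_0$.*
3. *$\nu(L)\ge\max\{\theta^N,e^{\beta-F-RL}\}$.*
4. *If $\alpha-1/L\le R\le\alpha$, then $\nu(L)\ge\min\{\frac{\alpha\eta}{2e}L\theta^L,\ \theta^{L/2}\}$.*

*Proof.* 1) Put $v_t=\theta^{t-1}e^{-r(n-t)}$. Summing (11) and using $r\le R$ gives $\nu(n)\le K_0e^\beta\sum_{t\le n}v_t\mu_t$. Since $r\le\alpha$, the weights $v_t$ are nonincreasing, so $(t-s)v_t\le v_{s+1}+\dots+v_t$. For each $A$, the intervals $(s,t]$ between consecutive elements are disjoint. Therefore $\sum_{t\le n}v_t\mu_t\le\sum_{t\le n}v_t$.

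2) Put $y_t=z_te^{-F-Rt}\theta^{1-t}$, so that $\nu(t)\theta^{1-t}\le e^\beta y_t$. By (10) and Jensen's inequality,
$$y_t\le e^{\alpha-R}y_{t-1}+2+\beta+\ln(1+y_t).$$
Hence $y=\max_ty_t$ satisfies $(1-e^{\alpha-R_0})y\le2+\beta_0+\ln(1+y)$, which bounds $y$.

3) Let $M$ be the element of $A\cup\{0\}$ that precedes $L$. Then $\nu(L)=\mathbb E\theta^M\ge\theta^N$. Also, $J(\{L\})\le0$ says that $z_L\ge1$, which is the second bound.

4) Here $e^{Rt}\theta^t\ge1/e$ for $t<L$, and $\sum_{t<L}\mu_t=\mathbb EM$. Summing (12) gives $z_L\ge\alpha\eta e^{F-1}\mathbb EM$, and thus
$$\nu(L)\ge\alpha\eta e^{-1}\theta^L\,\mathbb EM.$$
This proves the claim if $\mathbb EM\ge L/2$. Otherwise, Jensen's inequality gives $\nu(L)\ge\theta^{\mathbb EM}\ge\theta^{L/2}$. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 2: Order of the Gap

The following lemma, proved in Appendix A, identifies the three regimes.

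**Lemma 4.** *There is an $\eta^*\in(0.23,0.31)$ such that $C>\alpha$ for $\eta<\eta^*$, $C=\alpha$ for $\eta=\eta^*$, and $C<\alpha$ for $\eta>\eta^*$.*

*Upper estimate.* Take a maximizer of (5) for $(R,\beta)=(b_N,\kappa(b_N))$. Then
$$0\overset{(a)}=I(A;T)-b_N\mathbb ET+\kappa(b_N)\nu(L)\overset{(b)}\le(a_N-b_N)\mathbb ET+\kappa(C)\nu(L).$$
Step (a) is the equality in (7). Step (b) uses $F_L(a_N,0)\le0$ and the fact that $\kappa$ is decreasing. Since $\mathbb ET\ge1$,
$$b_N-a_N\le\kappa(C)\nu(L).$$
We apply Lemma 3, noting that $R\ge C$ and $\beta\le\kappa(C)$.

- If $C<\alpha$, part 1 with $r=C$ gives $\nu(L)=O(e^{-CN})$.
- If $C=\alpha$, part 1 with $r=\alpha$ gives $\nu(L)=O(N\theta^N)$.
- If $C>\alpha$, part 2 with $R_0=C$ gives $\nu(L)=O(\theta^N)$.

*Lower estimate.* Now take a maximizer for $(R,\beta)=(a_N,\ln2)$. By (7), its value satisfies $0\le F\le F_L(a_N,0)+\ln2\le\ln2$. Evaluating the same law of $A$ in the problem $F_L(b_N,\kappa(b_N))=0$ gives
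$$0\ge F-(b_N-a_N)\mathbb ET+\big(\kappa(b_N)-\ln2\big)\nu(L).$$
Hence
$$b_N-a_N\ge\frac{\kappa(b_N)-\ln2}{\mathbb ET}\,\nu(L).\tag{13}$$
The numerator tends to $\kappa(C)-\ln2$, which is positive because $C<\ln2$. For large $N$, part 1 of Lemma 3 with $r=(C/2)\wedge\alpha$ bounds $\mathbb ET$ by a constant. So the gap is at least $c\,\nu(L)$.

Part 3 gives $\nu(L)\ge\max\{\theta^N,e^{-a_NL}\}$, and $a_N\le C$. This settles the cases $C\ne\alpha$. If $C=\alpha$, the upper estimate shows that $\alpha-1/L\le a_N\le\alpha$ for large $N$. Part 4 then gives $\nu(L)\ge cN\theta^N$. ∎

**Remark 1.** Table I of [1] lists a precision of $10^{-6}$ bit with seven nodes at $\eta=0.9$, where the upper bound is below $0.885$ bit. With $L=7$, $\mathbb ET\le7$ and $\nu(L)\ge e^{-a_NL}$, inequality (13) gives $b_6-a_6>2\cdot10^{-4}$ bit. The lower problem, as formulated, therefore needs more nodes than listed. The node count is consistent with the upper problem, for which (4) gives $b_6-C<3\cdot10^{-6}$ bit.

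### B. Proof of Theorem 3: Error of the Upper Bound

We run an optimal solution of the upper problem on the true channel. Let $A$ maximize (5) for $(b_N,\kappa(b_N))$. Let $V$ be an independent geometric RV that attains (1) at $R=b_N$. Define
$$A'=(A\setminus\{L\})\cup\{L+V,L+V+1,\dots\},\qquad T'=T+V\mathbf 1\{T=L\}.$$
The set $A'$ determines $(A,V)$, and $T=T'\wedge L$. Hence, by (7),
$$I(A';T')=I(A;T)+\nu(L)H(V)=b_N\mathbb ET'.$$

On the true channel, $T_{A'}=T'+\Delta$ with $\Delta=\max\{Z-L-V,0\}$. We have $p\triangleq P(\Delta>0)\le\theta^L$. Given $\Delta>0$, the RV $\Delta$ has the law of $Z$. Thus $\mathbb E\Delta=p/\eta$ and $H(\Delta)=h(p)+p\,h(\eta)/\eta$. Now
$$C\,\mathbb ET_{A'}\overset{(a)}\ge I(A';T_{A'})\overset{(b)}\ge I(A';T')-H(\Delta)=b_N(\mathbb ET_{A'}-\mathbb E\Delta)-H(\Delta).$$
Step (a) is (2), and Step (b) holds because $(T_{A'},\Delta)$ determines $T'$. Since $\mathbb ET_{A'}\ge1/\eta$,
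$$b_N-C\le p\big(b_N+h(\eta)\big)+\eta h(p).$$
Both $b_N$ and $h(\eta)$ are at most $\ln2$, and $h(p)\le p\ln(e/p)\le\theta^L(1+\alpha L)$. This proves (4).

For the running time, take $L=\lceil2(n+3)/\eta\rceil$. The right side of (4) is at most $3e^{-\alpha L/2}\le2^{-n-2}$. The function $R\mapsto F_L(R,\kappa(R))$ decreases with slope at most $-1$, and its root $b_N$ lies in $[\eta/3,\ln2]$. Bisection therefore finds $b_N$ to within $2^{-n-1}$ from $O(n)$ evaluations of accuracy $\epsilon=2^{-n-3}$.

Each evaluation is a concave maximization over the flow polytope in (6). Eliminating the variables $\pi(s,L)$ makes this rational polytope full-dimensional. In $H(T)$, replace $-u\ln u$ by its tangent line for $u<\epsilon/(2L)$. This changes the objective by at most $\epsilon/2$. The new objective is concave on the whole space and can be evaluated to any precision in polynomial time. The ellipsoid method maximizes such a function to accuracy $\epsilon/2$ in time polynomial in the input size and $\ln(1/\epsilon)$ [12, Th. 4.3.13]. ∎

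### C. Proof of Theorem 4: Arbitrary $Q$-graphs

In this subsection, $\nu$ and $J$ refer to a maximizer for $(b_N,\kappa(b_N))$, so $F=0$. By Lemma 3, this maximizer has $\mathbb ET\le K$ and $\nu(L)\to0$.

Given a test distribution $\Gamma$ and a node $q$, let $\gamma_q$ be the law of the time of the first $1$ that $\Gamma$ generates from $q$. Let $\gamma_q^L$ be the law of the minimum of that time and $L$. The next lemma is proved in Appendix B.

**Lemma 5.** *Let $\eta>\eta^*$. There is a $K_1=K_1(\eta)$ such that, for each $k$ and all sufficiently large $L$, every law $\gamma_q$ arising from a $k$-node graph satisfies*
$$\min\{D(\nu\|\gamma_q^L),\,D(\gamma_q^L\|\nu)\}\ge\epsilon_k\triangleq e^{-K_1k}.$$

*Proof of part 1.* Let $v=I(U^+,U;X|Q)$. We may assume $v\ge C/2$, since otherwise the claim holds for large $K$. Then $\xi\triangleq P(X=1)$ satisfies $h(\xi)\ge C/2$, so $\xi\ge c$.

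Consider the two-sided stationary chain, which is ergodic, and condition on $X_0=1$. Let $\tau$ be the time of the next $1$. Draw in advance the auxiliary variables along the all-zero path from $(U_0,Q_0)$, and put $\tilde A=\{t\ge1:f(U_t,1)=1\}$. Then $(\tilde A,Q_0)$ is independent of $Z$, and $\tau=T_{\tilde A}$.

Set $\Gamma(x|q)=P(X=x|Q=q)$. By BCJR invariance and induction, the law of $(U_i,S_i)$ given $(Q_{-1},X_0,\dots,X_i)$ is the stationary law of $(U,S)$ given $Q=Q_i$. The next input therefore has conditional law $\Gamma(\cdot|Q_i)$. Consequently, $\tau$ has law $\gamma_q$ given $Q_0=q$.

Kac's formula states that the mean of a nonnegative stationary functional is $\xi$ times the mean, given $X_0=1$, of its sum over the slots $1,\dots,\tau$. In particular, $\mathbb E\tau=1/\xi$. We apply it to two more functionals.

- For $-\ln\Gamma(X_i|Q_{i-1})$, it gives $H(X|Q)=\xi H(\tau|Q_0)$.
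- The functional $-\ln P(X_i|U_{-\infty}^i,X_{-\infty}^{i-1},Q_{-\infty}^{i-1})$ has mean at most $H(X|U^+,U,Q)$, and its sum over the cycle is $-\ln P(\tau|\tilde A)$. Hence $H(X|U^+,U,Q)\ge\xi H(\tau|\tilde A)$.

Subtracting gives $v\le\xi I(\tilde A;\tau|Q_0)$.

Now average (8) over the random set $(\tilde A\cap[1:N])\cup\{L\}$. Dropping the nonnegative term containing $\kappa(b_N)$, we get
$$I(\tilde A;\tau\wedge L\,|\,Q_0)+\mathbb E\,D(\gamma_{Q_0}^L\|\nu)\le b_N\mathbb E\tau.$$
Apply Lemma 5 and let $L\to\infty$. This gives $I(\tilde A;\tau|Q_0)\le C/\xi-\epsilon_k$, and thus $v\le C-c\,\epsilon_k$.

*Proof of part 2.* The maximum over $\sigma$ is at least the average over a random rule. We use the rule that, initially and after each $1$, attempts on an independent copy of $A\cup\{L+1,L+2,\dots\}$. The mean time between its $1$s is $\mathbb ET+\theta^L/\eta$.

By the chain rule, $D(P_\sigma\|\Gamma^n)$ is a sum of nonnegative terms, one for each slot. Keep only the cycles that follow a $1$ sent by time $n-N$, and only the first $N$ slots of each. A cycle that starts at node $q$ contributes, on average,
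$$\mathbb E\,D(P_A\|\gamma_q^L)=I(A;T)+D(\nu\|\gamma_q^L)\ge I(A;T)+\epsilon_k.$$
The elementary renewal theorem gives
$$\bar R(\Gamma)\ge\frac{I(A;T)+\epsilon_k}{\mathbb ET+\theta^L/\eta}.$$
By (7), $I(A;T)\ge C\,\mathbb ET-\kappa(C)\nu(L)$. Letting $L\to\infty$ yields $\bar R(\Gamma)\ge C+\epsilon_k/K$. ∎

## VI. Larger Batteries and Noisy Channels

We now consider a battery of size $B\ge1$ and a discrete memoryless channel with feedback and finite alphabets $\mathcal X,\mathcal Y$. Each input has a cost $\phi(x)\in[0:B]$, with $\phi(0)=0$. The inputs satisfy $\phi(X_i)\le S_{i-1}$, and
$$S_i=\min\{S_{i-1}-\phi(X_i)+E_i,B\}.$$
The arrivals are i.i.d. nonnegative integers with $P(E>0)>0$. Denote the feedback capacity by $C_{\rm fb}$. For a noiseless channel, it equals the capacity without feedback.

**Definition 1.** A word $y^*\in\mathcal Y^m$ is a *reset word* if the following two conditions hold.

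1. For every encoder and initial level, $S_{i-1}-\phi(X_i)=0$ almost surely whenever $Y_{i-m+1}^i=y^*$.
2. From a full battery, some encoder produces $Y^m=y^*$ with positive probability.

Let $\tau$ be the first time at which the reset word is completed, and let $\Omega=Y^{\tau\wedge L}$, with length $|\Omega|$. A *Markov encoder* sends $X_i=u_i(S_{i-1})$, where the feasible map $u_i$ is a function of $Y^{i-1}$. An *empty start* means $S_0=E_0\wedge B$. In analogy with (5), define
$$\Phi_L(R,\beta)\triangleq\max_\Sigma\ \{I(\Sigma;\Omega)-R\,\mathbb E|\Omega|+\beta P(\tau>L)\},\tag{14}$$
where $\Sigma$ is a random Markov encoder with an empty start.

Let $W$ be the number of zero inputs needed to fill the battery from an empty start, and put
$$\beta_0=H(W)+\mathbb EW\ln|\mathcal Y|<\infty.$$
Let $\underline C_L$ and $\overline C_L$ be the roots in $R$ of $\Phi_L(R,0)$ and $\Phi_L(R,\beta_0)$, respectively.

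**Theorem 5.** *Suppose that the channel has a reset word. There are constants $n_0\ge1$ and $\zeta\in(0,1)$, depending only on the model, such that for all $L\ge1$,*
$$\underline C_L\le C_{\rm fb}\le\overline C_L,\qquad \overline C_L-\underline C_L\le\beta_0(1-\zeta)^{\lfloor L/n_0\rfloor}.$$
*Problem (14) is a convex problem of size $e^{O(L)}$. Hence, for a fixed model, convex problems of size polynomial in $1/\epsilon$ determine $C_{\rm fb}$ to within $\epsilon$.*

Call an input *recognizable* if some output can be produced by it and by no other input. Reset words exist in the following two cases.

**Example 1.** If a recognizable input costs $B$, its revealing output is a reset word. This covers the noiseless channel with inputs $[0:B]$ and $\phi(x)=x$, for every $B$ and every arrival law. It also covers the unit battery over an erasure channel with erasure probability below one.

**Example 2.** Let the arrivals be Bernoulli, and let a recognizable input have cost $j\in[2:B]$. Start a counter at $B$ and update it like a battery that receives one unit in every slot. Send the recognizable input when the counter is at least $j$, and send $0$ otherwise. The counter falls while it exceeds $j$ and rises by one while it is below $j$. It therefore reaches $j$, and we stop after that transmission.

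Form a word from the revealing output at the transmissions and any possible output of $0$ elsewhere. Whenever this word appears, the counter is an upper bound on the true level. It is thus a reset word.

A decomposition into cycles was used in [13] for full recharges known to the receiver, where the cycle lengths do not depend on the code. Here the encoder controls them, so we must show that an optimal encoder resets often.

*Proof of Theorem 5.* It is convenient to allow encoders that randomize and observe the arrivals. Maximizing a linear function of the law of $Y^n$ is a finite-horizon Markov decision problem with state $(Y^{i-1},S_{i-1})$. Hence the output law of any such encoder is a mixture of the laws of Markov encoders. In particular, the capacity is unchanged.

By keeping a virtual battery, these encoders can imitate any encoder that has less energy. They can also imitate a fresh empty start after any slot.

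**Step 1: The value of stored energy.** Let $V_n$ and $V_n^+$ be the maxima of $I(\Sigma;Y^n)$ from an empty start and from a full battery. We claim that
$$V_n\overset{(a)}\le nC_{\rm fb}\overset{(b)}\le V_n^+\overset{(c)}\le V_n+\beta_0.\tag{15}$$
For (a), imitate an empty start every $n$ slots, which creates a memoryless channel of capacity $V_n$. For (b), the chain rule and imitation give $V_{n+n'}^+\le V_n^++V_{n'}^+$, and Fano's inequality gives $C_{\rm fb}\le\lim V_n^+/n=\inf V_n^+/n$.

For (c), send zeros until the battery is full and then use an optimal full-battery encoder (cf. [5, Prop. 1]). This achieves
$$I(\Sigma;Y^n)\ge I(\Sigma;Y^n|W)-H(W)\ge V_n^+-\mathbb EW\ln|\mathcal Y|-H(W).$$

Next, consider a random encoder with any start and a bounded stopping time $t$ of its outputs. From a full battery, imitate it until time $t$, and then use an independent optimal encoder with an empty start. For large $n$, this gives $V_n^+\ge I(\Sigma;Y^t)+\mathbb EV_{n-t}$. By (15),
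$$I(\Sigma;Y^t)-C_{\rm fb}\mathbb Et\le2\beta_0.\tag{16}$$

**Step 2: Validity of the bounds.** Let $n\ge L$. Applying the same concatenation to a maximizer of $\Phi_L(\underline C_L,0)$ gives
$$V_n\ge\underline C_L\mathbb E|\Omega|+\mathbb EV_{n-|\Omega|}.$$
By induction, $V_n-n\underline C_L$ is bounded below.

Conversely, let $\Sigma$ attain $V_n$. If $\Omega$ ends in a reset, the continuation has an empty start. Otherwise it can be imitated from a full battery. The chain rule and (15) give
$$V_n\le I(\Sigma;\Omega)+\mathbb EV_{n-|\Omega|}+\beta_0P(\tau>L)\le\overline C_L\mathbb E|\Omega|+\mathbb EV_{n-|\Omega|}.$$
Thus $V_n-n\overline C_L$ is bounded above. Since $V_n/n\to C_{\rm fb}$, both bounds are valid.

**Step 3: An optimal encoder resets often.** Put $R=\overline C_L$, and note that $C_{\rm fb}\le R\le\ln|\mathcal Y|+\beta_0$. Take a maximizer of $\Phi_L(R,\beta_0)$, and let $\nu$ be its law of $\Omega$. Since $I(\Sigma;\Omega)\le\underline C_L\mathbb E|\Omega|$ and $|\Omega|\ge1$,
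$$\overline C_L-\underline C_L\le\beta_0\,\nu(\tau>L).\tag{17}$$
The Kuhn–Tucker conditions give
$$\Lambda(\sigma)\triangleq D(P_\sigma\|\nu)-R\,\mathbb E_\sigma|\Omega|+\beta_0P_\sigma(\tau>L)\le0,$$
with equality for active $\sigma$. By convexity, the inequality holds for all encoders, Markov or not.

Define a *resetting rule* that works in rounds of $n_0=B+m$ slots. It first sends $B$ zeros. If the battery is then full, it runs the encoder from Definition 1; otherwise it sends $m$ zeros. Whatever the past, each round produces the reset word with probability at least some $p_0>0$.

Fix a history $y^j$ that contains no reset, has positive probability under $\nu$, and has $j\le L-n_0$. Let $\zeta'=\nu(\tau\le j+n_0\,|\,y^j)$. Let $\Lambda'$ be the functional $\Lambda$ with every law conditioned on $y^j$, and with $|\Omega|-j$ in place of $|\Omega|$.

For an active $\sigma$ with $P_\sigma(y^j)>0$, let $\hat\sigma$ follow $\sigma$ but switch to the resetting rule if $y^j$ occurs. By the chain rule for divergence,
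$$0\ge\Lambda(\hat\sigma)-\Lambda(\sigma)=P_\sigma(y^j)\big(\Lambda'(\hat\sigma)-\Lambda'(\sigma)\big).$$
Under the resetting rule, the mean remaining time is at most $n_0/p_0$. Data processing for the event $\{\tau\le j+n_0\}$ therefore gives
$$\Lambda'(\sigma)\ge\Lambda'(\hat\sigma)\ge p_0\ln(1/\zeta')-\ln2-Rn_0/p_0.$$
On the other hand, the average of $\Lambda'(\sigma)$ over the posterior law of $\Sigma$ is
$$I(\Sigma;\Omega|y^j)-R\,\mathbb E\big[|\Omega|-j\,\big|\,y^j\big]+\beta_0\nu(\tau>L|y^j)\le3\beta_0,$$
by (16) and $R\ge C_{\rm fb}$. Hence $\zeta'\ge\zeta$ for some $\zeta\in(0,1)$ that is independent of $L$ and $y^j$. It follows that $\nu(\tau>L)\le(1-\zeta)^{\lfloor L/n_0\rfloor}$, and (17) gives the stated gap.

**Step 4: Convexity and size.** For each history $y^{i-1}$ with $i\le L$ and no reset, let $r(u^i,y^{i-1})$ be the probability that $\Sigma$ prescribes the maps $u^i$ along it. These variables are nonnegative and satisfy
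$$\sum_{u_1}r(u_1)=1,\qquad\sum_{u_i}r(u^i,y^{i-1})=r(u^{i-1},y^{i-2}).$$
Every such vector is realized by drawing the maps successively down the tree of histories.

Let $p(y^i\|u^i)$ be the probability of $y^i$ under the fixed maps $u^i$. For each possible value $y^i$ of $\Omega$,
$$\nu(y^i)=\sum_{u^i}r(u^i,y^{i-1})\,p(y^i\|u^i).$$
Likewise, $H(\Omega|\Sigma)=-\sum r\,p\ln p$, summed over these $y^i$ and all $u^i$. Both are linear in $r$, so the objective in (14) is concave. There are $e^{O(L)}$ variables and constraints, and $L=O(\ln(1/\epsilon))$ suffices for a gap of $\epsilon$. ∎

## VII. Conclusion

For every $\eta\in(0,1)$, we determined the order of the gap between the convex bounds on the capacity of the BEHC. The gap decays exponentially, and its exponent changes form at a single threshold. Above that threshold, no finite $Q$-graph gives a tight BCJR-invariant or duality bound. Exponential convergence also holds for all finite-battery channels with feedback that have a reset word.

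We do not know whether a finite $Q$-graph can be tight for some $\eta\le\eta^*$. Theorem 5 also leaves out the models without a reset word. These include the binary symmetric channel, and the binary channel with unit cost, Bernoulli arrivals and $B\ge2$.

## Appendix A: Proof of Lemma 4

We regard $\alpha$ as the parameter, with $\theta=e^{-\alpha}$, and write $C(\alpha)$. The main step is to prove that
$$0<\alpha_1<\alpha_2\ \text{ and }\ C(\alpha_2)\ge\alpha_2\quad\Longrightarrow\quad C(\alpha_1)>\alpha_1.\tag{18}$$
Below, constants and $o(1)$ terms are uniform over $\alpha\in[\alpha_1,\alpha_2]$ as $L\to\infty$.

Let $G_L(\alpha)=F_L(\alpha,\kappa(\alpha))$. This function is continuous, and by (7) it has the sign of $b_N-\alpha$. Since $e^{\kappa(\alpha)}=1/\eta$, part 1 of Lemma 3 gives $\nu(t)\le K_0t\theta^{t-1}/\eta$ for its maximizers. In particular, $L\nu(L)=o(1)$.

Fix a maximizing law of $A$ at some $\alpha$, and let $\Psi$ be its objective as a function of the parameter. For consecutive $t<t'$ in $A$, the term $w_t=e^{-\alpha t}$ enters $P_A(t)$ with a minus sign and $P_A(t')$ with a plus sign. Therefore
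$$\begin{aligned}
\Psi'(\alpha)&=\mathbb E\sum_{t\in A,\,t<L}t\theta^t\big(\ell_A(t)-\ell_A(t')\big)-\mathbb ET+\kappa'(\alpha)\nu(L)\\
&\overset{(a)}\le\frac1\eta\sum_{t<L}t\Big(\frac{\nu(t+1)}\theta-\nu(t)\Big)-\mathbb ET\\
&\overset{(b)}=\frac{\eta^2\mathbb ET-1}{\eta\theta}+\frac{L\nu(L)}\eta.
\end{aligned}\tag{19}$$
Step (a) uses (9), $\kappa'<0$ and $\nu(t)z_{t+1}/z_t\le\nu(t+1)/\theta$. Step (b) uses $\sum_{t<L}t\nu(t+1)=\mathbb ET-1$ and $\sum_{t<L}t\nu(t)=\mathbb ET-L\nu(L)$.

Suppose that $G_L(\alpha)\ge0$. Since $I(A;T)\le H(T)\le1+\ln\mathbb ET$, the function $\chi(u)=\alpha u-1-\ln u$ satisfies $\chi(\mathbb ET)\le o(1)$. From $\alpha\ge\eta+\eta^2/2$, we obtain
$$\chi(\eta^{-2})\ge\frac1\eta-\frac12-2\ln\frac1\eta\ge\frac32-2\ln2>0.1.$$
The function $\chi$ is increasing for $u\ge\eta^{-2}$, and its slope is everywhere below $\alpha$. Hence $\mathbb ET\le\eta^{-2}-0.05/\alpha$ for large $L$. By (19), $\Psi'(\alpha)\le-2c$ for a constant $c>0$.

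Since $G_L\ge\Psi$, with equality at $\alpha$, we have shown the following for large $L$. Whenever $G_L(\alpha)\ge0$, we have $G_L(\alpha-\epsilon)\ge G_L(\alpha)+c\epsilon$ for all sufficiently small $\epsilon>0$.

Now assume $C(\alpha_2)\ge\alpha_2$, so that $G_L(\alpha_2)\ge0$. The set
$$\{\alpha\in[\alpha_1,\alpha_2]:G_L(\alpha)\ge c(\alpha_2-\alpha)\}$$
is closed and nonempty. By the preceding paragraph, its minimum is $\alpha_1$. For a maximizer at $\alpha_1$, the inequality $F_L(a_N,0)\le0$ then gives
$$(a_N-\alpha_1)\mathbb ET\ge I(A;T)-\alpha_1\mathbb ET\ge c(\alpha_2-\alpha_1)-o(1)>0.$$
Thus $C(\alpha_1)\ge a_N>\alpha_1$, which proves (18).

Each $b_N$ is continuous in $\alpha$, being the root of a jointly continuous function that is strictly decreasing in $R$. By (4), whose proof does not use this lemma, $b_N\to C$ locally uniformly. Hence $C$ is continuous.

It remains to find a sign change.

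- At $\eta=0.23$, the lower bound in (3) with $d=7$ gives $C>0.264>\alpha$.
- At $\eta=0.31$, we have $\kappa(\alpha)=\ln(1/\eta)<1.18<\alpha/\eta$. By (1), the upper bound in (3) is then smaller than $\alpha$.

So $C=\alpha$ at some $\eta^*\in(0.23,0.31)$. By (18), $C>\alpha$ below $\eta^*$ and $C<\alpha$ above it. ∎

## Appendix B: Proof of Lemma 5

Here $F=0$ and $R=b_N\to C<\alpha$. Fix $\rho<1$ such that $\theta e^R\le\rho$ for all large $L$.

Since $\mu_t\le t$, inequality (11) gives $z_t-z_{t-1}\le Kt\rho^t$, and hence $z_L\le K$. The condition
$$J(\{1,L\})=\eta\ln(\eta/z_1)+\theta\ln(\theta/z_L)\le0$$
then gives $z_1\ge c$. Also, (9) gives $z_{t+1}/z_t\ge1+\alpha\eta\theta^t$. Consequently, there are constants $c_2,K_2>0$ such that, for $1\le t<L$,
$$\nu(t)\ge c_2\theta^t,\qquad\ln\frac{z_{t+1}}{z_t}\ge c_2\theta^t,\qquad\ln\frac{z_L}{z_t}\le K_2\rho^{t/2}.\tag{20}$$

Choose an integer $K_3\ge1$ such that $m=K_3k$ satisfies $K_2\rho^{m/2}\le c_2\theta^k/2$ for every $k\ge1$. Let $L>m+k$. For each $j\in[1:k]$, monotonicity of $z_t$ and (20) give
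$$\frac{\nu(k)\nu(m+j)}{\nu(k+j)\nu(m)}=\frac{z_k}{z_{k+j}}\cdot\frac{z_{m+j}}{z_m}\le e^{-c_2\theta^k/2}.$$
Together with the first bound in (20), this yields
$$\nu(k+j)\nu(m)-\nu(k)\nu(m+j)\ge e^{-Kk}.\tag{21}$$

In a graph with $k$ nodes, the path of $0$-edges from $q$ enters a cycle within $k-1$ steps. Let $j\in[1:k]$ be the length of that cycle, and let $\lambda$ be the product of $\Gamma(0|\cdot)$ around it. Then $\gamma_q(t+j)=\lambda\gamma_q(t)$ for all $t\ge k$. The left side of (21) therefore vanishes when $\nu$ is replaced by $\gamma_q$.

All four probabilities lie in $[0,1]$, so $|\nu(t)-\gamma_q(t)|\ge e^{-Kk}/4$ for some $t<L$. Pinsker's inequality now bounds both divergences below by $e^{-K_1k}$. ∎
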